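\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\mul}{\mathsf{mul}}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Mod}{Mod}

\title{Behavior Dictates Wiring:\\ Simulating Hebbian Attention on Noisy Analog Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models keep their working memory in dense tensors, while brain models keep it on the synapses of a sparse graph. The Dragon Hatchling (BDH) of Kosowski et al.\ links the two by embedding a tensor model in a graph. We ask when one wiring can reproduce the attention of another, if it may use a distributed code in place of an embedding.

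The \emph{guest} is Hebbian linear attention on a graph $G$ with $m$ synapses, with Gaussian values, well-spread keys and random queries. The \emph{host} stores a $\Lambda$-Lipschitz function of the values on the $M$ synapses of a graph $H$. It reads them with Gaussian noise, at bounded mean power per neuron. All its other computation is unrestricted and adaptive. We prove that each round of reading explains output variance at most $O(\Lambda^2\log(2mM))\cdot\omega(H,G)$. Here $\omega(H,G)$ counts the guest synapses which can be served by merging host neurons, or by reading one synapse per neuron. For constant $\Lambda\ge2$ and constant query variance, this is tight up to the logarithm for one round. For affine storage we find the optimum to the same accuracy for any number of rounds.

In this regime there are three consequences. To simulate a random sparse graph, dense tiles such as a Transformer's key-value cache need, up to logarithms, one activation per synapse or one multiplication per pair of neurons. Under mild degree conditions, a network which runs many heads on $\Theta(m)$ synapses in $O(1)$ rounds has modularity $\Omega(1/\log m)$ as a sender--receiver graph. The single head of BDH-GPU runs on every wiring with enough senders of sufficient degree.

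A restriction on precision is necessary: when $\Lambda$ is polynomial in $m$, coding can beat embedding by a polynomial factor.
\end{abstract}

\tableofcontents

\section{Introduction}

A Transformer reads its context from dense arrays. A brain, on the synaptic account of working memory, reads it from connection strengths in a large sparse graph. \citet{bdh} brought these pictures together. Their architecture BDH performs attention through Hebbian updates on the edges of a graph. Its special case BDH-GPU is a tensor model, which they train to a level comparable with GPT2-like Transformers.

Their link is an embedding: every entry of the tensor state is assigned to synapses of a graph built for the purpose. Embedding is the simplest form of simulation. A network could instead spread each stored number over many synapses, superpose many signals on one neuron, and disentangle the result by a deep nonlinear computation. If such codes were effective, wiring would be an implementation detail, and any two networks of the same size could behave alike.

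In this paper, we show that on noisy analog synapses, at a fixed signal-to-noise ratio, such codes gain at most a logarithmic factor per round.

\subsection{Motivation}

\paragraph{Can behavior agree when structure does not?}
\citet[Section~1.1]{bdh} raise the question of whether two systems can behave alike when the state of one has no evident embedding into the graph of the other. They observe that structure and behavior are tied together for linear systems, and that their own systems are nonlinear. Counting memory cannot settle the question, because the interesting pairs of systems have the same amount of it.

\paragraph{The other direction of the link.}
Their opening concern is whether a Language Model can efficiently emulate a brain. Their reductions go the opposite way, from tensors to graphs. It is left open whether dense tensors, suitably arranged, can take the place of an arbitrary sparse graph of plastic synapses.

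\paragraph{The origin of modularity.}
They also hypothesize that the modular, scale-free structure of the brain comes from its inference function, independently of how it was trained \citep[Section~8.2 and Appendix~D]{bdh}. To prove any instance of this hypothesis, one must exclude every non-modular implementation of a function. This again requires a passage from behavior to structure.

\subsection{Intuition of results: reading a wiring map off a noisy computation}

There are two obvious ways for a host to imitate a guest. It can let each of its neurons stand for one guest neuron, so that each host synapse stands for a pair of guest neurons. We call this a \emph{folding}. Or it can give up summation on its synapses, and have each neuron read a single stored number.

Suppose that the host does something else. Because its reads are noisy, it learns about an output coordinate only to the extent that the signals it reads are sensitive to that coordinate. This sensitivity is bilinear in the query and in the activity of the host's neurons.

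The activity may be any function of the query. Still, one neuron cannot usefully stand for many query coordinates at once. Matrix concentration makes this precise, and leaves a vector-valued assignment of host neurons to guest neurons. We then round this assignment to a folding, at the loss of an absolute constant.

\subsection{Contribution of this work}

\paragraph{Simulation reduces to embedding.}
Section~\ref{sec:model} defines guests, hosts and the combinatorial \emph{overlap} $\omega(H,G)$.

\begin{claim}[informal overview of results on simulation]
Consider Hebbian attention with Gaussian values, well-spread keys, and independent symmetric query coordinates of constant variance. Let the host read its synapses with Gaussian noise at bounded mean power.
\begin{itemize}
\item If storage is $\Lambda$-Lipschitz in the values, each round explains variance at most $\Lambda^2\omega(H,G)$, up to one logarithm. One round of an embedding explains $\Omega(\omega(H,G))$ (Theorem~\ref{thm:main}, Claim~\ref{claim:embed}).
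\item If storage is also affine, then for every number of rounds the best host is within the same factor of the best embedding (Theorem~\ref{thm:affine}).
\item If storage is a sum of contributions of individual tokens, then in the limit of long context a bound on its variance can replace the Lipschitz condition (Theorem~\ref{thm:additive}).
\item A polynomial dependence on $\Lambda$ cannot be avoided (Claim~\ref{claim:precision}).
\end{itemize}
\end{claim}

\paragraph{Tensors, brains, and the place of BDH-GPU.}
Section~\ref{sec:apps} estimates the overlap in the cases which motivated the question.

\begin{claim}[informal overview of consequences]
In the same model, with constant $\Lambda$ and a guest with $m$ synapses:
\begin{itemize}
\item Dense tiles simulate a random graph on $n+n$ neurons only with $\tilde\Omega(m)$ activations or $\tilde\Omega(n^2)$ multiplications (Claim~\ref{claim:tiles}).
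\item A host with $\Theta(m)$ synapses which runs at least $\log^3m$ heads in $O(1)$ rounds has Newman modularity $\Omega(1/\log m)$, under mild degree conditions (Claim~\ref{claim:mod}).
\item The attention of BDH-GPU$(n,d)$ runs on every wiring with $n$ senders of degree at least $d$. Conversely, a guest which runs in $O(1)$ rounds on a random wiring with $O(m)$ synapses and far fewer neurons has $\tilde\Omega(m)$ synapses in one block of area $O(m)$ (Claim~\ref{claim:gpu}).
\end{itemize}
\end{claim}

\subsection{Notation}

\paragraph{Wirings.}
A \emph{wiring} is a bipartite graph, identified with its set of edges, called \emph{synapses}. Synapse $(i,j)$ carries a signal from \emph{sender} $j$ to \emph{receiver} $i$. A neuron with both roles is represented by two vertices, and isolated vertices are discarded. We write $(i,j)$ for synapses of the guest $G$ and $(a,b)$ for synapses of the host $H$, and put
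\[
m=|G|,\qquad M=|H|,\qquad \ell=\ln(2mM).
\]
The number of receivers of $H$ is $\rec(H)$. An $s\times t$ \emph{tile} is a complete bipartite graph with $s$ receivers and $t$ senders.

\paragraph{Norms and tails.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. Recall that $\langle J,\Gamma\rangle\le\|J\|\|\Gamma\|_*$ and $\|UV^T\|_*\le\|U\|_F\|V\|_F$. If $X$ is a sum of independent variables in $[0,1]$, then $\E e^X\le e^{(e-1)\E X}$, and hence
\begin{equation}\label{eq:chernoff}
\Pr[X\ge2\E X+t]\le e^{-t}.
\end{equation}

\section{Guests and hosts: simulation between graphs of synapses}\label{sec:model}

\subsection{Formalism for Hebbian attention on a graph}

\begin{definition}[guest]
The context consists of keys $x_1,\dots,x_T$, indexed by the senders of $G$, and values $y_1,\dots,y_T$, indexed by its receivers. The state and the answer to a query $q$ are
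\[
\sigma=\Big(\sum_{\tau\le T}y_\tau x_\tau^T\Big)\odot G,\qquad o=\sigma q .
\]
The values form a standard Gaussian vector $y$. The keys are fixed and \emph{well spread}: $\sum_\tau x_\tau(j)^2=1$ for all $j$, and the linear map $L:y\mapsto\sigma\in\R^G$ has $\|L\|\le2$. The query is independent of $y$. Its coordinates are independent, symmetric, lie in $[-1,1]$, and have variance $\rho>0$.
\end{definition}

This is the attention block of BDH with synapse graph $G$, with any damping absorbed into the keys. Signed quantities can be written as differences of non-negative ones, at a cost of four synapses per edge. The output variance is $\E\|o\|^2=\rho m$.

Random keys with entries $\pm T^{-1/2}$ are well spread with high probability once $T$ is a large multiple of $\Delta+\log m$, where $\Delta$ is the maximum in-degree \citep[Theorem~4.6.1]{vershynin}. The keys $x_\tau=e_\tau$ make the entries of $\sigma$ independent. Our results therefore also apply to storing a random static weight matrix.

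\subsection{Definition of a host}

\begin{definition}[host]\label{def:host}
An $r$-round \emph{host} on $H$ consists of a \emph{storage} map $y\mapsto S(y)\in\R^H$, fixed \emph{gains} $\theta^1,\dots,\theta^r\in\R^H$, and a \emph{reader}. In round $k$ the reader chooses sender activities $z^k$, as any measurable function of $q$, private randomness and earlier observations. At every receiver $a$ it observes
\[
Y^k_a=\sum_b\theta^k_{ab}S_{ab}z^k_b+\xi^k_a ,
\]
where the $\xi^k_a$ are independent standard Gaussians. The power $P^k_a=\sum_b(\theta^k_{ab}z^k_b)^2$ must satisfy
\begin{equation}\label{eq:power}
\E[P^k_a\mid y]\le1\qquad\text{for all $k,a$ and almost all $y$.}
\end{equation}
Finally the reader outputs any measurable function $F$ of what it has seen. Its \emph{score} is the explained variance
\[
\score=\E\|o\|^2-\E\|o-F\|^2 .
\]
The host \emph{simulates} $G$ if $\score\ge\rho m/2$. It is \emph{$\Lambda$-Lipschitz}, for $\Lambda\ge1$, if $\|S(y)-S(y')\|\le\Lambda\|y-y'\|$. We write $H_k\subseteq H$ for the support of $\theta^k$.
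\end{definition}

Every part of the host may depend on $G$ and on the keys. Only the synapses which hold the context are constrained. Static weights, feed-forward layers and nonlinearities belong to the reader and are free.

\paragraph{Interpretation of noise.}
Suppose each stored number is perturbed by a fresh standard Gaussian whenever it is used. Receiver $a$ then sees noise of variance $P^k_a$. Definition~\ref{def:host} replaces this by a fixed level which is at least its mean. Thus $\Lambda^2$ acts as a signal-to-noise ratio: storing $\lambda\sigma$ is $2\lambda$-Lipschitz.

On vertex-disjoint tiles with unit gains, the replacement loses nothing. The reader can scale $z^k$ to unit norm on each tile and undo the scaling afterwards. On a general graph, the fixed noise floor is a modeling assumption. Our upper bounds on the score also cover noise of variance $1+P^k_a$, since the reader can add the excess itself.

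\paragraph{The Transformer as a host.}
The key cache of a head of dimension $d$ is a $T\times d$ tile, and its value cache is a $d\times T$ tile. The softmax between them is part of the reader. A Transformer of any depth whose cache entries are read with Gaussian noise is therefore a host with two rounds per layer. It is $\Lambda$-Lipschitz if its cache, measured in units of that noise, is $\Lambda$-Lipschitz in the values.

\subsection{Expressing a guest by embedding}

\begin{definition}[folding and overlap]
A \emph{folding} is a pair of maps $(f,g)$, where $f$ sends host receivers to guest receivers and $g$ sends host senders to guest senders. It \emph{covers} $(i,j)\in G$ if $(i,j)=(f(a),g(b))$ for some $(a,b)\in H$. Let $\fold(H,G)$ be the largest number of guest synapses covered by one folding. The \emph{overlap} is
\[
\omega(H,G)=\max\big\{\fold(H,G),\ \min(\rec(H),|G|)\big\},
\]
with $\omega=0$ if either graph is empty. The \emph{$r$-round overlap} $\omega_r(H,G)$ is the maximum of $\sum_{k\le r}\omega(H^k,G^k)$ over disjoint edge sets $H^1,\dots,H^r\subseteq H$ and disjoint edge sets $G^1,\dots,G^r\subseteq G$.
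\end{definition}

The overlap is monotone in both arguments, and $\omega_1=\omega$.

\begin{claim}[embedding]\label{claim:embed}
For every $\lambda\ge1$ there is a $2\lambda$-Lipschitz $r$-round host on $H$, with linear storage, whose score is $\frac{\lambda^2}{1+\lambda^2}\,\rho\,\omega_r(H,G)$.
\end{claim}

\begin{proof}
Serve the pair $(H^k,G^k)$ in round $k$. Suppose its overlap is attained by a folding. For each covered $(i,j)$, choose one host synapse covering it and store $\lambda\sigma_{ij}$ there. If receiver $a$ has $d_a$ chosen synapses, give each gain $d_a^{-1/2}$. Put $z_b=q_{g(b)}/\sqrt\rho$. Then \eqref{eq:power} holds, and
\[
Y_a=\lambda u_a/\sqrt{\rho d_a}+\xi_a,
\]
where $u_a$ is a sum of $d_a$ of the terms $\sigma_{ij}q_j$ of $o_{f(a)}$. Since $\E u_a^2=\rho d_a$, the best multiple of $Y_a$ estimates $u_a$ with mean squared error $\rho d_a/(1+\lambda^2)$.

Otherwise, store $\lambda\sigma_{ij}$ for distinct guest synapses on one synapse per receiver. Read them with unit gains and $z=\one$, and estimate $\sigma_{ij}q_j$ by $q_j\lambda Y_a/(1+\lambda^2)$. The mean squared error is $\rho/(1+\lambda^2)$.

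Let $F_i$ be the sum of the estimates belonging to $o_i$. Their errors and the unserved terms are mutually orthogonal, because they involve distinct $q_j$ and distinct noise variables.
\end{proof}

In the first case the storage is written by Hebb's rule, with activities $y_\tau(f(a))$ and $x_\tau(g(b))$.

\subsection{Statement of results: coding compared to embedding}

Throughout, $C$ is a sufficiently large absolute constant.

\begin{theorem}[behavior dictates wiring]\label{thm:main}
For all $G$ and $H$, every $\Lambda$-Lipschitz $r$-round host satisfies
\[
\score\ \le\ C\Lambda^2\ell\sum_{k=1}^r\omega(H_k,G)\ \le\ C\Lambda^2\ell\,r\,\omega(H,G).
\]
\end{theorem}

The proof occupies Section~\ref{sec:proof}. The next three statements are proved in Appendix~\ref{app}.

\begin{theorem}[any number of rounds]\label{thm:affine}
Every $\Lambda$-Lipschitz $r$-round host with affine storage has $\score=O(\Lambda^2\ell)\cdot\omega_r(H,G)$.
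\end{theorem}

Hebb's rule, the delta rule and gated decay all give affine storage, when they write linear images of the values and their addresses and gates depend only on the keys.

\begin{theorem}[variance in place of smoothness]\label{thm:additive}
Let $\lambda\ge1$.
\begin{enumerate}
\item[(a)] If storage is affine with total variance $\mathcal V=\sum_{ab}\operatorname{Var}S_{ab}$, then
\[
\score\le4\mathcal V/\lambda^2+C\lambda^2\ell\sum_k\omega(H_k,G).
\]
\item[(b)] Let the keys be random, $x_\tau=\varepsilon_\tau/\sqrt T$ with independent uniform sign vectors $\varepsilon_\tau$. Let $S=T^{-1/2}\sum_\tau\Phi(\varepsilon_\tau,y_\tau)$, where $\Phi$ is any measurable map with $\E\Phi=0$ and $\E\|\Phi\|^2=\mathcal V<\infty$. Suppose that $\Phi$, the gains and the reader depend on neither $T$ nor the realized keys, and that \eqref{eq:power} holds conditionally on the whole context. Then $\limsup_{T\to\infty}\score$ obeys the bound in (a).
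\end{enumerate}
\end{theorem}

\begin{claim}[precision can replace wiring]\label{claim:precision}
For infinitely many $m$ there are $G$ and $H$ with $\omega(H,G)=O(m^{35/36})$ and $M\le m^{19/18}$, such that a one-round host with linear storage and $\Lambda=2m^{1/6}$ simulates $G$. Hence the exponent of $\Lambda$ in Theorem~\ref{thm:main} cannot be lowered below $1/6$.
\end{claim}

\subsection{Comparison to other approaches}

\paragraph{Attention in biological circuits.}
Linear attention is a fast-weight memory \citep{schlag}. Circuits for attention have been proposed by \citet{tyulmankov}, \citet{kozachkov} and \citet{ellwood}. Like the reduction of \citet{bdh}, these are constructions on a chosen circuit. They do not determine which other wirings could do the same work.

\paragraph{Lower bounds from memory.}
Limits on recurrent and linear-attention models are usually stated in terms of state size, width and precision; see for example \citet{ye} and \citet{zubic}. These quantities do not distinguish two wirings with equal numbers of neurons and synapses.

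\paragraph{Emulation of networks and of sparse matrices.}
The terms guest and host come from the theory of network emulation \citep{koch}, where a host recomputes and forwards the values of the guest. The bounds of \citet{bender} on sparse matrix-vector multiplication concern semiring programs, which form each product separately. Neither model permits cancellation or nonlinear decoding. On the positive side, Kaleidoscope matrices \citep{dao} represent every sparse matrix with nearly optimal parameter count, using at least one intermediate activation per nonzero entry. Claim~\ref{claim:tiles} shows that, within Definition~\ref{def:host} and at constant $\Lambda$, this activation count is optimal up to logarithms.

\paragraph{Identifiability.}
\citet{albertini} and \citet{fefferman} showed that exact input-output behavior determines a generic network with a prescribed activation function. Theorem~\ref{thm:main} has a weaker conclusion, but allows constant error, non-generic parameters and an arbitrary reader. We know of no earlier result which extracts a wiring map under these conditions.

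\paragraph{Emergence of modularity.}
Modularity has been attributed to varying goals \citep{kashtan} and to connection costs \citep{clune}. Closest to our work, \citet{qian} find that activity-dependent noise drives trained networks towards modular connectivity. These works study the outcome of an optimization process. Claim~\ref{claim:mod} is a necessary condition, independent of training.

\section{Analysis: from behavior to a folding}\label{sec:proof}

In this section $y$ may be a standard Gaussian vector of any dimension, and $\sigma=Ly$ for any linear map with $\|L\|\le2$. The Appendix uses this generality. For each fixed $q$, the vector $o$ is centered Gaussian with $\E\|o\|^2\le4m$. Hence $\score\le4m$ and $\E\|o\|^4\le48m^2$.

Rounds with empty $H_k$ reveal nothing and can be dropped. Theorem~\ref{thm:main} is then trivial if $r\ge m$, or if $\rec(H_k)\ge m$ for some $k$. So we assume that $r<m$ and that $\rec(H_k)+\fold(H_k,G)\le2\omega(H_k,G)$ for all $k$.

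We may also assume that
\begin{equation}\label{eq:peak}
P^k_a\le R:=48m^3M\qquad\text{always.}
\end{equation}
Indeed, when the reader is about to violate \eqref{eq:peak}, let it send zeros from then on and output $0$. This preserves \eqref{eq:power}. By Markov's inequality it happens with probability at most $rM/R$. By Cauchy--Schwarz the score drops by at most $(48m^2\cdot rM/R)^{1/2}\le1$.

\subsection{Eliminating the reader}

The Lipschitz map $S$ is differentiable almost everywhere. Put $J=J(y)=\nabla S(y)\,L^T\in\R^{H\times G}$, so that $\|J\|\le2\Lambda$, and define
\begin{equation}\label{eq:w}
w^k_{ai}=\sum_{b,j}\theta^k_{ab}\,J_{ab,ij}\,z^k_b\,q_j .
\end{equation}
Here and below, entries indexed by non-edges are zero. The following is a van Trees-type inequality. Fisher information is used in a similar way for interactive protocols by \citet{barnes}.

\begin{claim}\label{claim:fisher}
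Under \eqref{eq:peak}, $\score\le\sum_k\E\|w^k\|^2$.
\end{claim}

\begin{proof}
We may assume that $F$ is square-integrable, and then by truncation that it is bounded. Condition on $q$ and on the private randomness, and fix $i$. Then $o_i=\langle\eta,y\rangle$, where $\eta=\sum_{j:(i,j)\in G}q_jL^Te_{ij}$.

Given $S=s$, the observations have density $\prod_{k,a}\varphi(Y^k_a-\sum_b\theta^k_{ab}s_{ab}z^k_b)$. Here $\varphi$ is the standard Gaussian density, and $z^k$ is a function of earlier observations. By \eqref{eq:peak} we may differentiate under the integral. So $\psi(s)=\E[F_i\mid S=s]$ has a bounded continuous gradient, with
\[
\frac{\partial\psi}{\partial s_{ab}}=\E\Big[F_i\sum_k\xi^k_a\theta^k_{ab}z^k_b\ \Big|\ S=s\Big].
\]
The derivative of $S_{ab}$ in direction $\eta$ is $\sum_jJ_{ab,ij}q_j$. Gaussian integration by parts gives
\[
\E[o_iF_i]=\E\big[\partial_\eta\,\psi(S(y))\big]=\E[F_iZ_i],\qquad Z_i=\sum_{k,a}\xi^k_aw^k_{ai}.
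\]
The vector $w^k$ is determined by $y$ and by the noise of earlier rounds. The terms of $Z_i$ are therefore orthogonal, and
\[
2\E[o_iF_i]-\E F_i^2\le\E Z_i^2=\sum_{k,a}\E(w^k_{ai})^2 .
\]
Sum over $i$ and remove the conditioning.
\end{proof}

\subsection{Rounding vectors to a folding}

We first describe the ways in which a random folding can be unlikely to cover a given guest synapse. The argument is a second moment estimate.

\begin{claim}\label{claim:cover}
Mark the vertices of $H$ independently, receiver $a$ with probability $\alpha_a$ and sender $b$ with probability $\beta_b$. Let $\pi$ be the probability that some synapse has both ends marked. If $\pi\le1/4$, there are sets $A$ of receivers and $B$ of senders with
\[
\sum_{a\in A}\alpha_a\le3\pi,\qquad\sum_{b\in B}\beta_b\le3\pi,\qquad\sum_{(a,b)\in H,\ a\notin A,\ b\notin B}\alpha_a\beta_b\le4\pi .
\]
\end{claim}

\begin{proof}
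Let $A$ consist of the receivers whose neighbors have total $\beta$-weight at least $1$, and define $B$ symmetrically. Write $\alpha(A)=\sum_{a\in A}\alpha_a$. Some vertex of $A$ is marked with probability at least $1-e^{-\alpha(A)}$. It then has a marked neighbor with probability at least $1-1/e$. So $1-e^{-\alpha(A)}\le1.6\pi\le0.4$. Using $-\ln(1-x)\le x/(1-x)$, we get $\alpha(A)\le3\pi$. The same argument applies to $B$.

Let $X$ count the synapses avoiding $A\cup B$ which have both ends marked, and let $\mu=\E X$. In $\E X^2$, equal pairs, pairs sharing only a receiver, and pairs sharing only a sender each contribute at most $\mu$. Disjoint pairs contribute at most $\mu^2$. Hence $\pi\ge\mu/(3+\mu)$, which gives $\mu\le4\pi$.
\end{proof}

The next inequality is the central step. As in Grothendieck's inequality, vectors are replaced by a discrete assignment at the loss of an absolute constant.

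\begin{claim}[folding inequality]\label{claim:fold}
Let $\theta\in\R^H$ satisfy $\sum_b\theta_{ab}^2\le1$ for all $a$. Let $u_{ai}$ and $v_{bj}$ be Euclidean vectors with $\sum_{a,i}\|u_{ai}\|^2\le1$, and with $\sum_j\|v_{bj}\|^2\le1$ for all $b$. Define $\Gamma\in\R^{H\times G}$ by $\Gamma_{ab,ij}=\theta_{ab}\langle u_{ai},v_{bj}\rangle$. Then
\[
\|\Gamma\|_*\le9\sqrt{\fold(H,G)} .
\]
\end{claim}

\begin{proof}
Let $c=\fold(H,G)$ and $W_a=\sum_i\|u_{ai}\|^2$. Choose probability vectors $(\alpha_{ai})_i$ and $(\beta_{bj})_j$ with $\|u_{ai}\|^2=W_a\alpha_{ai}$ and $\|v_{bj}\|^2\le\beta_{bj}$. Note that
\begin{equation}\label{eq:mass}
\sum_{a,b,i,j}\theta_{ab}^2W_a\alpha_{ai}\beta_{bj}=\sum_{a,b}\theta_{ab}^2W_a\le1 .
\end{equation}
Draw all $f(a)\sim\alpha_{a\cdot}$ and $g(b)\sim\beta_{b\cdot}$ independently. Let $\pi_{ij}$ be the probability that this folding covers $(i,j)\in G$. Then $\sum_{ij}\pi_{ij}\le c$.

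Call $(i,j)$ \emph{heavy} if $\pi_{ij}>1/4$, and \emph{light} otherwise. For light $(i,j)$, apply Claim~\ref{claim:cover} to the marks $\{f(a)=i\}$ and $\{g(b)=j\}$, obtaining sets $A_{ij}$ and $B_{ij}$. For every other pair $(i,j)$, let these sets be empty.

Write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4$. The matrix $\Gamma_1$ keeps the heavy columns. The other three keep the light columns, with entries multiplied respectively by
\[
\one[a\in A_{ij}],\qquad\one[b\in B_{ij}],\qquad\delta_{ab,ij}=1-\one[a\in A_{ij}]-\one[b\in B_{ij}].
\]

\emph{Heavy columns.} There are at most $4c$ of them, and $\|\Gamma_1\|_F\le1$ by \eqref{eq:mass}. So $\|\Gamma_1\|_*\le2\sqrt c$.

\emph{Receivers in $A_{ij}$.} Split the entries of $\Gamma_2$ according to the pair $(a,j)$. Each piece is the matrix of inner products between the vectors $\theta_{ab}v_{bj}$, indexed by $b$, and the vectors $u_{ai}$, indexed by those $i$ with $a\in A_{ij}$. Bound each piece by a product of Frobenius norms and apply Cauchy--Schwarz:
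\begin{align*}
\|\Gamma_2\|_*&\le\sum_{a,j}\Big(W_a\sum_b\theta_{ab}^2\beta_{bj}\Big)^{1/2}\Big(\sum_{i:\,a\in A_{ij}}\alpha_{ai}\Big)^{1/2}\\
&\le\Big(\sum_{a,b}\theta_{ab}^2W_a\Big)^{1/2}\Big(\sum_{i,j}\sum_{a\in A_{ij}}\alpha_{ai}\Big)^{1/2}\le\sqrt{3c}.
\end{align*}

\emph{Senders in $B_{ij}$.} Split $\Gamma_3$ according to the pair $(b,i)$. Each piece pairs the vectors $\theta_{ab}u_{ai}$, indexed by $a$, with the vectors $v_{bj}$, indexed by those $j$ with $b\in B_{ij}$. In the same way,
\[
\|\Gamma_3\|_*\le\sum_{b,i}\Big(\sum_a\theta_{ab}^2W_a\alpha_{ai}\Big)^{1/2}\Big(\sum_{j:\,b\in B_{ij}}\beta_{bj}\Big)^{1/2}\le\sqrt{3c}.
\]

\emph{The remainder.} The factor $\delta_{ab,ij}$ is nonzero only if both memberships hold or neither does. So for light $(i,j)$,
\[
\sum_{(a,b)\in H}\delta_{ab,ij}^2\,\alpha_{ai}\beta_{bj}\le9\pi_{ij}^2+4\pi_{ij}\le7\pi_{ij}.
\]
The trace norm is at most the sum of the norms of the rows. Therefore
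\[
\|\Gamma_4\|_*\le\sum_{(a,b)\in H}\big(\theta_{ab}^2W_a\big)^{1/2}\Big(\sum_{(i,j)\text{ light}}\delta_{ab,ij}^2\,\alpha_{ai}\beta_{bj}\Big)^{1/2}\le\sqrt{7c}.
\]
Finally, $2+2\sqrt3+\sqrt7<9$.
\end{proof}

\subsection{Bounding one round}

It remains to handle the arbitrary dependence of the activities on the query. We use matrix concentration, following the lower bound for two-query locally decodable codes \citep{kerenidis} in its spectral form (cf.\ \citealp{alrabiah}). The diagonal weights in the proof come from the standard minimax argument behind Pietsch factorization \citep{pisier}.

We use the following result of \citet[Theorem~1.5]{tropp}. Let $B_j$ be fixed $d_1\times d_2$ matrices with $\|\sum_jB_jB_j^T\|\le1$ and $\|\sum_jB_j^TB_j\|\le1$. Then for independent uniform signs $\varepsilon_j$,
\begin{equation}\label{eq:tropp}
\Pr\Big[\Big\|\sum_j\varepsilon_jB_j\Big\|\ge t\Big]\le(d_1+d_2)e^{-t^2/2}.
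\end{equation}
Conditioning on the $|q_j|$ shows that \eqref{eq:tropp} also holds with $q_j$ in place of $\varepsilon_j$.

\begin{claim}\label{claim:round}
Let $J\in\R^{H\times G}$ be fixed with $\|J\|\le1$. Let $\theta$ have support $H'\subseteq H$ and satisfy $\sum_b\theta_{ab}^2\le1$ for all $a$. Let $z$ be a random vector, arbitrarily dependent on $q$, with $\E z_b^2\le1$ for all $b$ and $\sum_b(\theta_{ab}z_b)^2\le R$ for all $a$. Then the vector $w$ of \eqref{eq:w} satisfies
\[
\E\|w\|^2=O(\ell)\cdot\big(\rec(H')+\fold(H',G)\big).
\]
\end{claim}

\begin{proof}
Assume $H'\neq\emptyset$, restrict $a$ and $b$ to its vertices, and put $c=\fold(H',G)\ge1$. Let $X_j$ be the matrix with rows $(a,i)$, columns $b$ and entries $\theta_{ab}J_{ab,ij}$. Then $w=\sum_jq_jX_jz$. We construct a positive diagonal matrix $D$ with
\begin{equation}\label{eq:D}
\tr D\le\rec(H')+81c,\qquad\sum_jX_j^TX_j\preceq D,\qquad\sum_jX_jD^{-1}X_j^T\preceq\mathrm{Id}.
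\end{equation}

Let $D^0_b=\sum_a\theta_{ab}^2>0$, so that $\tr D^0\le\rec(H')$. For any vector $\zeta$, using $\|J\|\le1$ separately for each $a$,
\[
\sum_j\|X_j\zeta\|^2=\sum_a\sum_{(i,j)\in G}\Big(\sum_b\theta_{ab}\zeta_bJ_{ab,ij}\Big)^2\le\sum_{a,b}\theta_{ab}^2\zeta_b^2=\zeta^TD^0\zeta .
\]
So the first two conditions of \eqref{eq:D} hold throughout the compact convex set $\mathcal D$ of diagonal matrices $D\succeq D^0$ with $\tr D\le\tr D^0+81c$.

For the third condition, take $\Sigma\succeq0$ of trace $1$, indexed by the pairs $(a,i)$. Put $s_b(\Sigma)=\sum_j\|\Sigma^{1/2}X_je_b\|^2$, which is linear in $\Sigma$. Apply Claim~\ref{claim:fold} to $H'$ with
\[
u_{ai}=\Sigma^{1/2}e_{ai},\qquad v_{bj}=\Sigma^{1/2}X_je_b/\sqrt{s_b},
\]
taking $v_{bj}=0$ if $s_b=0$. This gives
\[
\sum_b\sqrt{s_b}=\sum_{b,j}\langle\Sigma^{1/2}X_je_b,v_{bj}\rangle=\langle J,\Gamma\rangle\le9\sqrt c .
\]
Hence $D_b=D^0_b+9\sqrt{c\,s_b}$ defines an element of $\mathcal D$ for which
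\[
\tr\Big(\Sigma\sum_jX_jD^{-1}X_j^T\Big)=\sum_b\frac{s_b(\Sigma)}{D_b}\le1 .
\]
This expression is continuous, convex in $D$ and linear in $\Sigma$, and both variables range over compact convex sets. By the minimax theorem, a single $D\in\mathcal D$ works for all $\Sigma$. This proves \eqref{eq:D}.

Now let $X=\sum_jq_jX_jD^{-1/2}$, so that $\|w\|^2\le\|X\|^2\,z^TDz$. By \eqref{eq:tropp} and \eqref{eq:D}, $\Pr[\|X\|\ge t]\le2mMe^{-t^2/2}$. We also always have $\|w\|^2\le mMR$. Indeed, for each $a$, the vector $(w_{ai})_i$ is obtained from $(\theta_{ab}z_b)_b$ by applying $J^T$ and then the map $\sigma\mapsto\sigma q$, which has norm at most $\sqrt m$. Since $\E z^TDz\le\tr D$,
\[
\E\|w\|^2\le t^2\tr D+2m^2M^2R\,e^{-t^2/2}.
\]
Take $t^2=2\ln(2m^2M^2R)=O(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round $k$ and condition on $y$. This fixes $J$ and leaves the law of $q$ unchanged. For each sender $b$ of $H_k$, let $p_b=\E[(z^k_b)^2\mid y]$, which is finite by \eqref{eq:power}. Discard the senders with $p_b=0$. Replace $\theta^k_{ab}$ by $\theta^k_{ab}\sqrt{p_b}$ and $z^k_b$ by $z^k_b/\sqrt{p_b}$. This does not change $w^k$.

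By \eqref{eq:power} and \eqref{eq:peak}, Claim~\ref{claim:round} now applies to $J/(2\Lambda)$. So $\E\|w^k\|^2=O(\Lambda^2\ell)\cdot\omega(H_k,G)$. Sum over $k$ and apply Claim~\ref{claim:fisher}. The loss of $1$ from \eqref{eq:peak} is absorbed in $C$.
\end{proof}

\section{Analysis: dense tensors, modularity, and the place of BDH-GPU}\label{sec:apps}

By Theorem~\ref{thm:main}, a $\Lambda$-Lipschitz host which simulates $G$ has
\begin{equation}\label{eq:need}
\sum_k\omega(H_k,G)\ \ge\ m_*:=\frac{\rho m}{2C\Lambda^2\ell}.
\end{equation}
The lower bounds of this section use only \eqref{eq:need}. They therefore also hold for the hosts of Theorem~\ref{thm:additive}, with $\Lambda^2$ replaced by $2+32\mathcal V/(\rho m)$. For part (b) of that theorem, simulation is required for infinitely many $T$.

\subsection{Simulating sparse graphs with dense tiles}

There are two familiar ways to multiply by a sparse $n\times n$ matrix on tensor hardware. One can gather a separate copy of the input for each nonzero entry, or one can mask a dense matrix. Both are foldings. For a random graph, every host must pay nearly the cost of one of them.

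Call a host \emph{tiled} if each $H_k$ is contained in a specified union of tiles. Summing over all rounds and all their $s\times t$ tiles, let $\act=\sum(s+t)$ count activations and $\mul=\sum st$ count multiplications.

\begin{claim}[gather or densify]\label{claim:tiles}
Let $G$ be a random graph on $n+n$ neurons, containing each synapse independently with probability $p\ge1/n$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, every $\Lambda$-Lipschitz tiled host which simulates $G$, even one designed for $G$, satisfies
\[
\act=\Omega\Big(\frac{\rho\,m}{\Lambda^2\ell^2}\Big)\qquad\text{or}\qquad\mul=\Omega\Big(\frac{\rho\,n^2}{\Lambda^2\ell}\Big).
\]
\item[(b)] Let $H$ be any wiring with $N$ neurons, fixed before $G$ is drawn. With probability $1-o(1)$, the same alternative holds for every $\Lambda$-Lipschitz host on $H$ which simulates $G$, with $\act=rN$ and $\mul=rM$.
\end{enumerate}
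\end{claim}

\begin{proof}
With probability $1-o(1)$ we have $m\ge pn^2/2$, and so $\ln n\le\ell$.

(a) There are at most $n^{s+t}$ choices of $s$ receivers and $t$ senders. By \eqref{eq:chernoff} and a union bound, with probability $1-o(1)$ every such choice, for all $s$ and $t$, spans at most $2pst+3(s+t)\ln n$ synapses. A folding sends each tile into one such block. Hence $m_*\le2p\cdot\mul+3\,\act\cdot\ln n$, and one of the two terms is at least $m_*/2$.

(b) There are at most $n^N$ foldings, and each sends $H$ to at most $M$ pairs. By \eqref{eq:chernoff}, $\omega(H,G)\le2pM+2N\ln n$ with probability at least $1-n^{-N}$. Conclude as in (a).
\end{proof}

For example, take mean degree $\Delta=\sqrt n$ and constant $\Lambda$ and $\rho$. The guest uses $2n$ activations and about $n\Delta$ multiplications. A tiled host with $\tilde O(n\Delta)$ multiplications needs $\tilde\Omega(n\Delta)$ activations, however deep it is.

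\subsection{Many heads force modularity}

For a set $P$ of vertices of $H$, let $e(P)$ be the number of synapses inside $P$. Let $\nu(P)$ be the sum of the degrees in $P$, divided by $2M$. The modularity of \citet{newman}, applied to the sender--receiver graph, is
\[
\Mod(H)=\max_{\text{partitions}}\ \sum_P\Big(\frac{e(P)}M-\nu(P)^2\Big).
\]
Linear attention with $h$ heads is the guest consisting of $h$ vertex-disjoint tiles of equal size.

\begin{claim}\label{claim:mod}
Suppose that a $\Lambda$-Lipschitz $r$-round host on $H$ simulates attention with $h$ heads. Let $d_{\max}$ be the maximum degree of $H$. Then
\[
\Mod(H)\ \ge\ \frac{m_*}{rM}-\frac{\rec(H)}M-\sqrt{\frac m{hM}}-\frac{d_{\max}}{2M}.
\]
In particular, let $\rho,\Lambda,r$ be constants and $M=\Theta(m)$. If $h$, $M/\rec(H)$ and $M/d_{\max}$ are all at least $\log^3m$, then $\Mod(H)=\Omega(1/\log m)$.
\end{claim}

\begin{proof}
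By \eqref{eq:need}, some folding covers $c\ge m_*/r-\rec(H)$ guest synapses. Let $P_1,\dots,P_h$ be the preimages of the heads, and let $c_s$ count the covered synapses of head $s$. Then $\sum_sc_s=c$ and $c_s\le\min(e(P_s),m/h)$.

Put $\gamma=\sqrt{m/(hM)}$. Keep the parts with $\nu(P_s)\le\gamma$, and split the others into single vertices. A kept part contributes at least $c_s/M-\gamma\nu(P_s)$. For a split part, $c_s/M\le\gamma^2\le\gamma\nu(P_s)$, so the same expression is non-positive. All the single vertices together contribute at least $-d_{\max}/(2M)$. Summing gives $\Mod(H)\ge c/M-\gamma-d_{\max}/(2M)$.
\end{proof}

For comparison, an Erd\H{o}s--R\'enyi graph of mean degree $\Delta$ has modularity $O(\Delta^{-1/2})$ \citep{mcdiarmid}. The task gives no similar reason for a heavy-tailed degree distribution.

\begin{observation}\label{obs:hubs}
For every wiring $H$ with $N$ neurons, there is a wiring $\tilde H$ with $M$ synapses, at most $2N$ neurons and maximum degree at most $\lceil2M/N\rceil$, such that $\omega_r(\tilde H,G)\ge\omega_r(H,G)$ for all $G$ and $r$.
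\end{observation}

\begin{proof}
Split each neuron into the fewest copies of degree at most $\lceil2M/N\rceil$. This adds at most $N$ neurons. It does not reduce the number of receivers of any subgraph, and a folding may give all copies the same image.
\end{proof}

\subsection{BDH-GPU as the attention which ignores wiring}

One head of BDH-GPU$(n,d)$ is the guest $K_{d,n}$, a single $d\times n$ tile. \citet[Appendix~C.4]{bdh} realize it on a graph with $2d$ hubs of degree $n$. In fact its plastic synapses need no particular structure, and a dense block is the only source of this freedom. Part (a) below is the random coloring argument for domatic partitions \citep{feige}.

\begin{claim}\label{claim:gpu}
\begin{enumerate}
\item[(a)] Every wiring with $n$ senders of degree at least $d$ carries a $4$-Lipschitz one-round host which simulates $K_{d,n}$. If these degrees are at least $d\ln(2nd)$, then for every $\lambda\ge1$ it carries a $2\lambda$-Lipschitz one-round host with relative squared error $1/(1+\lambda^2)$.
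\item[(b)] Fix $G$ with $m\ge2$. Let $H$ be a random graph on $N+N$ neurons, containing each synapse independently with probability $\bar M/N^2$, where $\bar M\ge1$. Let $\kappa$ be the largest number of synapses of $G$ in a block $P\times Q$ with $|P||Q|\le\bar M$. With probability at least $1-1/m$,
\[
\omega(H,G)\le16(1+\log_2N)^2\,\kappa+3N\ln m .
\]
\end{enumerate}
\end{claim}

\begin{proof}
(a) Map the $n$ senders bijectively to the guest's senders, and map each receiver independently to a uniform element of $[d]$. A guest synapse whose sender has host degree $d'$ is missed with probability at most $e^{-d'/d}$. For $d'\ge d$, some folding covers $(1-1/e)dn$ synapses. Claim~\ref{claim:embed} with $\lambda=2$ then suffices, since $\frac45(1-1/e)>\frac12$. For $d'\ge d\ln(2nd)$, some folding covers every synapse.

(b) Fix a folding. Let $P_u$ consist of the guest receivers $i$ with $2^u\le|f^{-1}(i)|<2^{u+1}$, and define $Q_v$ likewise for senders. Then $2^u|P_u|\le N$ and $2^v|Q_v|\le N$. Guest synapses are covered independently, those in $P_u\times Q_v$ with probability at most $4\bar M/(|P_u||Q_v|)$.

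If $|P_u||Q_v|\le\bar M$, this block holds at most $\kappa$ synapses. Otherwise it has sub-blocks of some fixed shape with area in $[\bar M/2,\bar M]$. Averaging over them shows that its density is at most $2\kappa/\bar M$. In both cases, the expected number of covered synapses in the block is at most $8\kappa$.

There are at most $(1+\log_2N)^2$ blocks and at most $m^{2N}$ foldings. Apply \eqref{eq:chernoff} with $t=3N\ln m$, and note that $\rec(H)\le N\le t$.
\end{proof}

Suppose now that $\bar M=O(m)$ and $N\le m/\log^3m$, and that $G$ can be simulated on most of these wirings with constant $\rho,\Lambda,r$. Then \eqref{eq:need} and part (b) give $\kappa=\Omega(m/\log^3m)$. So a $1/\mathrm{polylog}$ fraction of the synapses of $G$ lies in a single block of density $1/\mathrm{polylog}$.

\section{Conclusions}

\subsection{Takeaways for model design}

At low precision and with Lipschitz storage, sparse synapse graphs are a resource which dense tensors cannot cheaply replace. Extra depth and more elaborate decoding do not close the gap. In the other direction, many dense heads cannot be run efficiently on a graph without communities. BDH-GPU is special because both kinds of wiring can run it. It is a model which they have in common, and this does not let either kind simulate the other.

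\subsection{Consequences for brain models}

Theorem~\ref{thm:main} turns agreement of behavior into a prediction about anatomy. If a noisy Lipschitz circuit reproduces a given Hebbian attention much faster than it could by reading single synapses, then a large part of the guest's graph is a folded image of its own. For parallel heads, this proves an instance of the modularity hypothesis of \citet{bdh}, with no reference to training. Observation~\ref{obs:hubs} suggests that the scale-free part of their hypothesis needs a different explanation.

\subsection{Limits of the results}

The bounds say nothing about high-precision digital hardware, and Claim~\ref{claim:precision} shows that embeddings are not optimal there. The correct exponent of $\Lambda$ lies between $1/6$ and $2$. We do not treat non-Lipschitz storage beyond Theorem~\ref{thm:additive}, purely multiplicative noise on general graphs, or the correlated queries of natural language. Softmax attention is covered as a host, but not as a guest. For nonlinear storage, we do not know whether $r\,\omega$ can be replaced by $\omega_r$.

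\small
\normalsize

\appendix
\section{Omitted proofs}\label{app}

\subsection{Revealing a subspace}

Let $V$ be a subspace of the space of values. Split $y=y_V+y_\perp$ into independent components, and correspondingly $o=o_V+o_\perp$. Then
\[
\score=\E\|o_V\|^2+\Big(\E\|o_\perp\|^2-\E\|o_\perp-(F-o_V)\|^2\Big).
\]
The first term equals $\rho\,\E\|Ly_V\|^2\le4\dim V$. For fixed $y_V$, the reader can compute $o_V$ from $q$. So the bracket is the average score of a \emph{conditioned host}, which has Gaussian input $y_\perp$, guest state $Ly_\perp$ and output $F-o_V$. This host satisfies \eqref{eq:power} for almost every $y_V$, and Section~\ref{sec:proof} applies to it. We obtain
\begin{equation}\label{eq:reveal}
\score\le4\dim V+\E[\text{score of the conditioned host}].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:affine}}

Choose $(H^k,G^k)$ greedily for $k=1,\dots,r$. At each step, take an optimal folding or an optimal set of single reads for the synapses not yet used, keeping one host synapse for each guest synapse served. Then $|H^k|=|G^k|=\omega(H^k,G^k)$, and this number is the overlap of the graphs remaining before step $k$.

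Let $u=\sum_k|G^k|\le\omega_r(H,G)$, and let $H'$ and $G'$ be what remains at the end. By monotonicity, $r\,\omega(H',G')\le u$.

Let $V$ be spanned by the gradients of $S_{ab}$ for $(a,b)\in H\setminus H'$ and of $\sigma_{ij}$ for $(i,j)\in G\setminus G'$. These gradients are constant, so $\dim V\le2u$. For fixed $y_V$, the state $Ly_\perp$ is supported on $G'$, and the synapses outside $H'$ hold known constants. The reader can therefore set their gains to zero and add their contributions itself. Theorem~\ref{thm:main} and \eqref{eq:reveal} give
\[
\score\le8u+C\Lambda^2\ell\,r\,\omega(H',G')\le(8+C\Lambda^2\ell)\,\omega_r(H,G).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:additive}}

(a) The constant matrix $\nabla S$ has squared Frobenius norm $\mathcal V$. Let $V$ be spanned by its right singular vectors with singular value above $\lambda$. Then $\dim V\le\mathcal V/\lambda^2$, and the conditioned host is $\lambda$-Lipschitz. Apply \eqref{eq:reveal} and Theorem~\ref{thm:main}.

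(b) By the central limit theorem, $(\sigma,S)$ converges in law to a centered Gaussian pair $(\sigma^\infty,S^\infty)$. The variables $y_\tau(i)\varepsilon_\tau(j)$ are orthonormal, so $\sigma^\infty$ is standard Gaussian on $\R^G$. Write the pair as a linear image of one standard Gaussian vector. Then $\|L\|=1$, and $S^\infty$ is linear storage with total variance $\mathcal V$.

The density of the observations is continuous in the stored vector $s$. By Fatou's lemma, $\E[P^k_a\mid S=s]$ is lower semicontinuous in $s$. The set of $s$ obeying the power bound is thus closed, and by the portmanteau theorem it contains $S^\infty$ almost surely. So the same reader and gains form a host with storage $S^\infty$.

Likewise, the conditional mean squared error is a non-negative lower semicontinuous function of $(\sigma,s)$. Its expectation under the limit law is therefore at most the $\liminf$ of its expectations. Since $\E\|o\|^2=\rho m$ throughout, $\limsup\score$ is at most the score of the limit host. Apply (a). \qed

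\subsection{Proof of Claim~\ref{claim:precision}}

The construction is a real-valued version of Reed's decoding of Reed--Muller codes by sums over subcubes.

\paragraph{The guest.}
Let $s$ be a large integer, $v=16s$ and $h=4^s$. The guest has $h$ heads, each with $h$ senders and $2^v/h$ receivers. It has $n=16^s$ senders and $m=2^{18s}$ synapses. Since $\binom vs\ge16^s$, we can name the senders by distinct $s$-element subsets $j\subseteq[v]$. For $u\in\{\pm1\}^v$ put $\chi_j(u)=\prod_{t\in j}u_t$.

\paragraph{The host.}
The host has the same receivers, and its senders are the points of $\{\pm1\}^v$. For each $(i,j)\in G$, independently choose a uniformly random subcube $Q_{ij}$ whose set of free coordinates is $j$. Connect $i$ to its $2^s$ points. Then $M\le2^sm=m^{19/18}$. Set
\[
z_u=\frac1{\sqrt{\rho n}}\sum_jq_j\chi_j(u),\qquad\theta_{iu}=\frac1{\sqrt{2^sh}},\qquad S_{iu}=\sqrt{\frac n{2^s}}\sum_{j:\,u\in Q_{ij}}\sigma_{ij}\chi_j(u).
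\]
Condition \eqref{eq:power} holds, because $\E z_u^2=1$ and receivers have degree at most $2^sh$.

If $j'\ne j$, then $j'$ misses a free coordinate of $Q_{ij}$, and so $\sum_{u\in Q_{ij}}\chi_j(u)\chi_{j'}(u)=0$. It follows that $Y_i=o_i/\sqrt{\rho h}+\xi_i$. Since $\E o_i^2=\rho h$, the output $F_i=\sqrt{\rho h}\,Y_i/2$ has score $\rho m/2$. Moreover,
\[
\|S_{i\cdot}\|\le\sqrt n\sum_j|\sigma_{ij}|\le\sqrt{nh}\,\|\sigma_{i\cdot}\| ,
\]
so the storage is Lipschitz with constant $2\cdot8^s=2m^{1/6}$.

\paragraph{The overlap.}
Fix maps $f$ and $g$ on all the receivers and on all of $\{\pm1\}^v$. Call a head \emph{popular} if $g$ sends more than a $2^{-3s/2}$ fraction of the cube to it. There are at most $2^{3s/2}$ popular heads, and together they hold at most $m2^{-s/2}$ synapses.

Consider a subcube $Q_{ij}$ for which $f(i)$ lies in an unpopular head. The number of its points sent to that head is at most $2^s$, and its mean is at most $2^{-s/2}$. There are at most $m$ such subcubes, and they are independent. By \eqref{eq:chernoff}, scaled by $2^s$, they cover fewer than $2m2^{-s/2}+2^st$ guest synapses, except with probability $e^{-t}$.

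There are at most $(2^v)^{2^{v+1}}$ pairs $(f,g)$, so $t=v2^{v+1}$ suffices for a union bound. Then $2^st=O(sm2^{-s})$. Finally, $\rec(H)=m4^{-s}$. Hence some choice of subcubes gives
\[
\omega(H,G)=O(m2^{-s/2})=O(m^{35/36}).\qquad\qed
\]

\end{document}
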